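# Reliability Optimization with Unlimited Parallel Redundancy: The Price of Series Designs Is Asymptotically the Integrality Gap

Claude

*Autonomous unpublished manuscript*

**Abstract.** Reliability allocation in complex systems is a standard source of monotone global optimization problems. We study the version in which components fail independently, each position may be left empty or filled with any number of parallel units, and one separable cost is minimized subject to a reliability target. A *series design* invests in a single minimal path. Let $\kappa$ be the integrality gap of the linear program for covering the cuts of the system. We prove that, for every coherent system and every target, series designs come within a factor $\kappa+9\ln\kappa+81$ of the optimal cost. This holds for continuous and for integer redundancy. For no system does a factor below $\kappa$ hold for all costs and targets, and an example shows that $\kappa$ itself can fail. For targets of at least $1/2$, we convert any LP-based $\alpha$-approximation for the deterministic covering problem into an $O(\alpha\log 2\alpha)$-approximation that never evaluates the system reliability. For undirected $K$-terminal and all-terminal networks and such targets, this gives a polynomial-time constant-factor algorithm.

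**Key words:** global optimization, monotone optimization, reliability network, redundancy allocation, integrality gap, approximation algorithm

## 1. Introduction

Let $h(r)$ be the reliability of a coherent system whose components $j=1,\dots,n$ work independently with probabilities $r_j$. Put $y_j=-\ln(1-r_j)$ and $H(y)=h(r)$. For a target $0<\rho<1$, we study the problem

$$
(RP)\qquad \min\ g(y)=\sum_{j=1}^n g_j(y_j)\qquad \text{s.t.}\quad H(y)\ge\rho,\quad y\in[0,\infty)^n,
$$

under the following assumption.

**(A)** Each $g_j$ is finite, nondecreasing and subadditive, with $g_j(0)=0$ and $g_j(t)>0$ for $t>0$.

When units are connected in parallel, their $y$-values add. Subadditivity therefore holds whenever parallel redundancy is unrestricted. Two basic cases are *linear costs* $g_j(t)=c_jt$ and *integer redundancy*,

$$
g_j(t)=d_j\lceil t/\lambda_j\rceil,\qquad \lambda_j=-\ln(1-p_j),
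$$

where a unit for position $j$ has price $d_j>0$ and reliability $p_j\in(0,1)$.

For series systems, the allocation problem has been treated by dynamic programming since Kettelle [11], and its integer form is already NP-hard [5]. See [6] for a survey. For complex systems, $H$ is in general nonconcave and #P-hard to evaluate [20]. There are randomized approximation schemes for all-terminal and two-terminal reliability [10, 8], but they evaluate a given design and do not select one.

Global solutions have been sought through monotonicity, by polyblock approximation [16] and by convexification [19, 13]. Sun and Li [18] combined convexification with a box partition and solved reliability networks with up to 12 components. These methods accept arbitrary increasing functions and become expensive quickly as $n$ grows. It is natural to ask whether reliability functions have further structure that locates a nearly optimal design in a system of any size.

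We show that they do. Call $y$ a *series design* if its support is a minimal path. Its reliability is then a product, and the rest of the system plays no role. Let $\kappa$ be the integrality gap of the linear program for covering the cuts, defined in Section 2.1. This number depends only on the logical structure of the system.

An elementary argument compares series designs with the optimum for linear costs. With $\delta=1-\rho$, every feasible design puts total weight at least $\ln(1/\delta)$ on every cut. On the other hand, weight $\ln(n/\delta)$ on each component of a cheapest path is feasible. This gives the ratio

$$
\kappa\left(1+\frac{\ln n}{\ln(1/\delta)}\right), \tag{1}
$$

which is unbounded in $n$ for every fixed target.

Our main result, Theorem 1, replaces (1) by

$$
\kappa+9\ln\kappa+81
$$

for every system, every target and every cost satisfying (A). The term $\kappa$ is necessary for every system. Thus the worst loss from using series designs is $(1+o(1))\kappa$ as $\kappa\to\infty$, whatever the number of components. For $\rho\ge1/2$, Theorem 2 gives an algorithm whose ratio is also independent of $n$. We know of no published bounds of this kind for general coherent systems.

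The closest earlier results are qualitative or deterministic. Redundancy at the component level is known to be at least as good as redundancy at the system level [1]. The width–length inequality of Moore and Shannon [14] and Lehman [12] relates paths to cuts, and $\kappa$ measures the extent to which it fails. Carr and Vempala [3] express integrality gaps through convex combinations of integer solutions, and Corollary 1 is an analogue for reliability. Network design with multiple copies of edges has been studied under deterministic cut requirements [4].

Our model differs from that of [18] in one important respect. Bounds on the reliability of an individual unit can be absorbed into $g_j$, but bounds on the reliability of a whole position are not allowed.

Section 2 contains the definitions and three lemmas. The main theorem is proved in Section 3, and the algorithm is given in Section 4. Section 5 presents two examples, and Section 6 concludes.

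## 2. Preliminary Results

### 2.1. PATHS, COVERS AND SUBSYSTEMS

Let $J=\{1,\dots,n\}$. A *system* is a family of subsets of $J$, called *working sets*, that contains $J$ and is closed under taking supersets. In $(RP)$ the empty set is not working. A *path* is a minimal working set, and a *cut* is a set that meets every path.

Write $w(A)=\sum_{j\in A}w_j$. A vector $z\ge0$ is a *fractional cover* if $z(C)\ge1$ for every cut $C$. For $w\ge0$, define

$$
\tau(w)=\min\{w(P)\mid P\text{ is a path}\},\qquad
\tau^*(w)=\min\{w^Tz\mid z\text{ is a fractional cover}\}.
$$

The *integrality gap* $\kappa$ is the least constant such that $\tau(w)\le\kappa\tau^*(w)$ for all $w\ge0$. We have $1\le\kappa\le n$.

Put $\varphi(t)=-\ln(1-e^{-t})$. The *loss* of an allocation $\mu$ on a set $A$ is $\sum_{j\in A}\varphi(\mu_j)$. A series design $\mu$ has reliability $e^{-\text{loss}}$. We will often use the identity

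$$
\varphi\big(\ln(1+1/x)\big)=\ln(1+x),\qquad x>0. \tag{2}
$$

Let $S,D\subseteq J$ be disjoint, with $J\setminus D$ working. Fixing the components of $S$ to work and those of $D$ to fail gives a *subsystem* on the remaining components. If the empty set works in a subsystem, then it has no cuts and $\tau=\tau^*=0$.

**LEMMA 1.** *A fractional cover of a subsystem, extended by $1$ on $S$ and by $0$ on $D$, is a fractional cover of the system. Every subsystem satisfies $\tau(w)\le\kappa\tau^*(w)$ for all $w\ge0$.*

*Proof.* If a cut $C$ misses $S$, then $C\setminus D$ is a cut of the subsystem. This proves the first claim.

Now let $z$ be an optimal fractional cover of the subsystem for $w$. Extend $w$ by $0$ on $S$ and by a number larger than $\kappa w^Tz$ on $D$. By the first claim, the system has a path $P$ with $w(P)\le\kappa w^Tz$. This path avoids $D$, so $P\setminus S$ works in the subsystem. ∎

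### 2.2. TWO PROBABILISTIC LEMMAS

The next two lemmas apply to any system or subsystem, with its components in any order. Fix $y\ge0$ with $H(y)=e^{-V}>0$.

The first lemma selects one working set that is economical at many scales at once. Its proof combines the method of conditional expectations with a mixture of product martingales, in the manner of Robbins [15].

**LEMMA 2.** *Let $k$ range over a finite or countable set. Let $a_{kj}\ge0$ and $b_k>0$, with $\sum_kb_k\le1$. There is a working set $W$ such that, for all $k$ and all $0\le i\le n$,*

$$
\sum_{j\in W,\ j\le i}\ln(1+a_{kj})+V_i\ \le\ V+\sum_{j\le i}a_{kj}y_j+\ln\frac1{b_k}. \tag{3}
$$

*Here $e^{-V_i}>0$ is the reliability of the subsystem in which each $j\le i$ is fixed to work if $j\in W$ and to fail otherwise.*

*Proof.* Let $\xi_j$ be the indicator that $j$ works. Let $H_i$ be the conditional probability that the system works, given $\xi_1,\dots,\xi_i$, and put

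$$
M_i=\sum_kb_k\prod_{j\le i}\frac{1+a_{kj}\xi_j}{1+a_{kj}r_j}.
$$

Both $(H_i)$ and $(M_i)$ are nonnegative martingales.

Suppose $H_i>0$. Then some value of $\xi_{i+1}$ of positive probability gives $H_{i+1}>0$ and $M_{i+1}/H_{i+1}\le M_i/H_i$. Otherwise, averaging over $\xi_{i+1}$ would give $M_i>M_i$.

Choose such values successively and let $W=\{j\mid\xi_j=1\}$. Since $H_n>0$, the set $W$ is working. Moreover $M_i/H_i\le M_0/H_0\le e^V$ for all $i$. Keep only the $k$th term of $M_i$, take logarithms, and use $\ln(1+a_{kj}r_j)\le a_{kj}y_j$. This gives (3). ∎

The second lemma extracts a fractional cover from a reliable design. It replaces the union bound behind (1).

**LEMMA 3.** *For any positive numbers $m_1,\dots,m_n$, there is a fractional cover $z$ with*

$$
\sum_je^{-m_j}z_j\ \le\ V+\sum_j\frac{e^{-m_j}}{m_j}\,y_j. \tag{4}
$$

*In particular, if $0<v_j<1$ for all $j$, then $\tau^*(v)\le V+\sum_j y_jv_j/\ln(1/v_j)$.*

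*Proof.* Put $\gamma_j=e^{-m_j}/m_j$. The function $\Phi(x)=-\ln H(x)+\gamma^Tx$ is lower semicontinuous and coercive on $[0,\infty)^n$, and is finite at $y$. Let $x$ be a minimizer. Then

$$
\partial_jH(x)\le\gamma_jH(x)\qquad\text{for all }j. \tag{5}
$$

Put $z_j=x_j/m_j$. The left side of (4) equals $\gamma^Tx\le\Phi(x)\le\Phi(y)$, and $\Phi(y)$ is the right side. It remains to show that $z$ is a fractional cover.

All probabilities below refer to the design $x$. Let $I_j$ be the event, determined by the other components, that the system works if $j$ works and fails if $j$ fails. Then $\partial_jH(x)=e^{-x_j}\Pr(I_j)$.

Suppose that a cut $C$ has $z(C)<1$. Renumber so that $C=\{1,\dots,s\}$ and $m_1\le\dots\le m_s$. For $j\le s$,

$$
x_1+\dots+x_j\le m_j\,z(C)\le m_j. \tag{6}
$$

Let $\pi_j$ be the reliability when $1,\dots,j$ are forced to fail. Thus $\pi_0=H(x)$ and $\pi_s=0$. By (5) and (6),

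$$
\begin{aligned}
\pi_{j-1}-\pi_j&=(1-e^{-x_j})\Pr(I_j\mid 1,\dots,j-1\text{ fail})\\
&\le x_j\,e^{x_1+\dots+x_{j-1}}\Pr(I_j)\\
&=x_j\,e^{x_1+\dots+x_j}\,\partial_jH(x)\ \le\ z_jH(x).
\end{aligned}
$$

Summing over $j\le s$ gives $H(x)\le z(C)H(x)<H(x)$, a contradiction. ∎

## 3. The Main Theorem

**THEOREM 1.** *Consider any system in which the empty set is not working, and let $\kappa$ be its integrality gap.*

*(i) Suppose (A) holds and $0<\rho<1$. For every feasible point $y$ of $(RP)$, there is a feasible series design $\mu$ with*

$$
g(\mu)\le(\kappa+9\ln\kappa+81)\,g(y).
$$

*For linear costs, $81$ can be replaced by $80$.*

*(ii) For every $\kappa'<\kappa$, there are positive linear costs and a target $\rho$ for which every feasible series design costs more than $\kappa'$ times the optimal value.*

We first reduce (i) to linear costs. Fix the components with $y_j=0$ to fail, which is harmless by Lemma 1. For the others, put $c_j=g_j(y_j)/y_j>0$. By (A),

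$$
g_j(t)\le\lceil t/y_j\rceil g_j(y_j)\le g_j(y_j)+c_jt. \tag{7}
$$

Hence $g(\mu)\le g(y)+c^T\mu$ for every design $\mu$ on these components. Scale the costs so that $c^Ty=g(y)=1$, and put $V=-\ln H(y)\in(0,\infty)$. It suffices to find an allocation on a working set with loss at most $V$ and linear cost at most $\kappa+9\ln\kappa+80$.

Throughout this section, let

$$
T=\kappa+3\ln\kappa+7,\qquad\text{so that}\quad 8\le T\le8\kappa.
$$

For $\theta>0$, let $E(\theta)=\{j\mid\theta c_j\ge T^{-2}\}$. We call these components *expensive* at scale $\theta$, and the others *cheap*.

Rounding a fractional cover multiplies the loss, as well as the cost, by $\kappa$. On cheap components the extra loss can be removed at little cost. On expensive components it cannot, so we choose them by Lemma 2 and determine the scale at the same time.

### 3.1. EXPENSIVE COMPONENTS

**LEMMA 4.** *There are $\theta>0$ and $S\subseteq E(\theta)$ with the following properties.*

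*(a) The subsystem in which $S$ works and $E(\theta)\setminus S$ fails has reliability at least $e^{-3\theta}$ under $y$.*

*(b) The allocation $\mu_j=\ln(1+16/(\theta c_j))$, $j\in S$, has loss at most $V-\theta/4$.*

*(c) This allocation has linear cost at most $69+6\ln\kappa$.*

*Proof.* Number the components so that $c_1\ge\dots\ge c_n$. Every $E(\theta)$ is then an initial segment. For a set $W$ supplied by Lemma 2, put

$$
S(\theta)=W\cap E(\theta),\qquad U(\theta)=\sum_{j\in S(\theta)}\frac{\theta c_j}{1+\theta c_j},
$$

and let $V(\theta)$ be the value of $V_i$ at $i=|E(\theta)|$. We will choose $W$ and $\theta$ so that

$$
U(\theta)+V(\theta)\le3\theta,\qquad
\ell:=\sum_{j\in S(\theta)}\ln\Big(1+\frac{\theta c_j}{16}\Big)\le V-\frac\theta4. \tag{8}
$$

With $S=S(\theta)$, these inequalities give (a) and, by (2), also (b). They give (c) as well. Indeed, for $x\ge T^{-2}$,

$$
(1+x)\ln(1+16/x)\le\ln(1+16T^2)+16\le23+2\ln\kappa.
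$$

Taking $x=\theta c_j$ and summing, we obtain

$$
\theta\sum_{j\in S}c_j\mu_j\le(23+2\ln\kappa)\,U(\theta)\le(69+6\ln\kappa)\,\theta.
$$

*Case 1: $V\le1$.* Take $\theta=V$. Apply Lemma 2 with a single index, $b_1=1$ and $a_{1j}=\theta c_j$. Since $c^Ty=1$,

$$
\sum_{j\in S(\theta)}\ln(1+\theta c_j)+V(\theta)\le2\theta.
$$

As $x/(1+x)\le\ln(1+x)$, the first inequality in (8) follows. Also $\sum_{j\in S(\theta)}\theta c_j\le e^{2\theta}-1\le(e^2-1)\theta$. Therefore $\ell\le(e^2-1)\theta/16\le3\theta/4=V-\theta/4$.

*Case 2: $V>1$.* Apply Lemma 2 with $k=1,2,\dots$, $b_k=2^{-k}$ and $a_{kj}=kc_j$. For every $k$,

$$
\sum_{j\in S(k)}\ln(1+kc_j)+V(k)\le V+(1+\ln2)k. \tag{9}
$$

For large $k$, all components are expensive, so $V(k)=0$ and $U(k)\le n$. Hence there is a least positive integer $\theta$ with $U(\theta)+V(\theta)\le3\theta$. We must bound $\ell$ for this $\theta$.

If $\theta=1$, expanding the product and using (9) gives

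$$
e^\ell\le1+\frac1{16}\prod_{j\in S(1)}(1+c_j)\le e^V\Big(\frac1e+\frac e8\Big)<e^{V-1/4}.
$$

If $\theta\ge2$, put $k=\theta-1$. Then $\theta\le2k$ and $U(k)+V(k)>3k$. By concavity of the logarithm,

$$
\ln(1+x/8)\le\ln(1+x)-\frac78\cdot\frac{x}{1+x},\qquad x\ge0.
$$

Together with (9), this shows that the contribution of $S(k)$ to $\ell$ is at most

$$
V+(1+\ln2)k-V(k)-\frac78U(k)\le V-\Big(\frac{21}8-1-\ln2\Big)k\le V-0.46\,\theta.
$$

Each $j\in S(\theta)\setminus S(k)$ satisfies $\theta c_j\le2kc_j<2T^{-2}\le1/32$. These components contribute at most

$$
\frac1{16}\cdot\frac{33}{32}\,U(\theta)\le0.2\,\theta.
$$

Thus $\ell\le V-\theta/4$. ∎

### 3.2. CHEAP COMPONENTS

**LEMMA 5.** *The subsystem in Lemma 4(a) has a working set with an allocation of loss at most $\theta/4$ and linear cost at most $T+4$.*

*Proof.* For each cheap component, put

$$
x_j=\theta c_j<T^{-2},\qquad \mu_j=\ln(1+T/x_j)>3\ln T,\qquad w_j=x_j\mu_j.
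$$

We claim that the subsystem has a working set $P$ with

$$
w(P)\le(T+4)\theta. \tag{10}
$$

The claim implies the lemma. The linear cost of $\mu$ on $P$ is $w(P)/\theta$. By (2) and $T\ge8$, its loss is at most

$$
\sum_{j\in P}\frac{x_j}T\le\frac{w(P)}{3T\ln T}\le\frac{1+4/T}{3\ln T}\,\theta\le\frac\theta4.
$$

To prove (10), split the cheap components into $J_1=\{j\mid\mu_j\le T\}$ and $J_2=\{j\mid\mu_j>T\}$.

For $j\in J_1$ we have $w_j\le Tx_j\le1$. Hence

$$
e^{w_j}-1\le w_j+w_j^2\le(T+1)x_j.
$$

Apply Lemma 2 to the subsystem, with $J_1$ ordered first, a single index, $b_1=1$ and $a_{1j}=e^{w_j}-1$. We obtain a set $S_1\subseteq J_1$ such that

$$
w(S_1)+V'\le3\theta+(T+1)\sum_{j\in J_1}x_jy_j. \tag{11}
$$

Here $e^{-V'}$ is the reliability of the subsystem on $J_2$ obtained by also fixing $S_1$ to work and $J_1\setminus S_1$ to fail.

For $j\in J_2$, put $v_j=\kappa w_j$. Since $1/x_j=(e^{\mu_j}-1)/T\ge e^{\mu_j}/(2T)$, we have

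$$
\ln(1/v_j)\ge\mu_j-\ln(2\kappa T\mu_j).
$$

The function $t\mapsto\ln(2\kappa Tt)/t$ decreases for $t\ge T$, and

$$
\ln(2\kappa T^2)\le\ln128+3\ln\kappa\le T-\kappa.
$$

It follows that $\ln(1/v_j)\ge\kappa\mu_j/T>0$. Thus $v_j<1$ and $v_j/\ln(1/v_j)\le Tx_j$.

By Lemmas 1 and 3, the subsystem on $J_2$ has a path $P_2$ with

$$
w(P_2)\le\kappa\tau^*(w)=\tau^*(v)\le V'+T\sum_{j\in J_2}x_jy_j. \tag{12}
$$

Add (11) and (12), and use $\sum_jx_jy_j\le\theta$. This proves (10) for $P=S_1\cup P_2$. ∎

### 3.3. PROOF OF THEOREM 1

(i) The union of the sets in Lemmas 4 and 5 is working. The combined allocation has loss at most $V$ and linear cost at most

$$
69+6\ln\kappa+T+4=\kappa+9\ln\kappa+80.
$$

Restricting it to a path contained in this union increases neither quantity. The resulting series design has reliability at least $H(y)\ge\rho$, and (7) completes the proof.

(ii) Choose $c\ge0$ with $\tau(c)>\kappa'\tau^*(c)$. By continuity we may assume $c>0$. Let $z$ be an optimal fractional cover for $c$, and let $N$ be the number of minimal cuts. For $t>\ln N$, the design $tz$ is feasible for $\rho=1-Ne^{-t}$ and costs $t\tau^*(c)$.

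A feasible series design has $\mu_j\ge t-\ln N$ at every component of its path. It therefore costs at least $(t-\ln N)\tau(c)$. For large $t$, this exceeds $\kappa't\tau^*(c)$. ∎

Theorem 1 also describes the convex hull of the feasible region up to scaling. Let $F_\rho=\{y\ge0\mid H(y)\ge\rho\}$. Let $\Sigma_\rho$ be the closed convex hull of all points that dominate a feasible series design.

**COROLLARY 1.** *For every system as in Theorem 1 and every $0<\rho<1$,*

$$
\Sigma_\rho\ \subseteq\ \overline{\operatorname{conv}}\,F_\rho\ \subseteq\ (\kappa+9\ln\kappa+80)^{-1}\,\Sigma_\rho.
$$

*Proof.* The first inclusion follows from monotonicity. For the second, put $\Lambda=\kappa+9\ln\kappa+80$, and suppose that $y\in F_\rho$ but $\Lambda y\notin\Sigma_\rho$. Since $\Sigma_\rho$ is closed upward, some $c\ge0$ satisfies $\Lambda c^Ty<\inf_{x\in\Sigma_\rho}c^Tx$. The inequality persists when all entries of $c$ are slightly increased. This contradicts Theorem 1(i). ∎

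*Remark 1.* Suppose that $y$ satisfies $m$ resource constraints $g^{(i)}(y)\le b_i$, each obeying (A). Apply Theorem 1 to $\sum_ig^{(i)}/b_i$. Some series design is then at least as reliable as $y$ and exceeds each budget by a factor of at most $m(\kappa+9\ln\kappa+81)$.

## 4. The Algorithm

The proof of Theorem 1 starts from a good design and uses conditional reliabilities. For $\rho\ge1/2$, Lemma 3 leads to an algorithm that needs neither.

Suppose that a routine $\mathcal A$ returns, for any $w\ge0$, a path $P$ with $w(P)\le\alpha\tau^*(w)$. Suppose also that the one-variable minima in Step 1 below are attained and can be computed.

**ALGORITHM 1**

*Step 0.* (Initialization). Choose $0<\epsilon\le1/2$ and a positive lower bound $B_0$ on the optimal value of $(RP)$. Set $B=B_0$ and $V=-\ln\rho$.

*Step 1.* (Weights). For each $j$, find a minimizer $\mu_j>0$ of $\varphi(t)/V+g_j(t)/B$. Let $w_j$ be the smaller of the minimum value and $2$.

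*Step 2.* (Path). Apply $\mathcal A$ to $w$ and obtain a path $P$.

*Step 3.* (Test). If $w(P)\le1$, stop and return the series design with values $\mu_j$, $j\in P$. Otherwise set $B:=(1+\epsilon)B$ and return to Step 1.

*Remark 2.* For $g_j(t)=c_jt$, the function in Step 1 is convex, with minimizer $\ln(1+B/(c_jV))$. For integer redundancy, use this formula with $c_j=d_j/\lambda_j$ and compare the adjacent positive multiples of $\lambda_j$.

**THEOREM 2.** *Suppose (A) holds and $\delta=1-\rho\le1/2$. Let $g^*$ be the optimal value of $(RP)$, and put*

$$
s=1+\frac{\ln(8\alpha/\epsilon^2)}{\ln(1/\delta)},\qquad R=\alpha(s+1)\frac{(1+\epsilon)^2}{1-\epsilon}.
$$

*Algorithm 1 stops after $O(\epsilon^{-1}\ln(Rg^*/B_0))$ iterations with a feasible design of cost at most $Rg^*$. For linear costs, $s+1$ can be replaced by $s$.*

*Proof.* If $w(P)\le1$, then no weight on $P$ was truncated. The returned design therefore has loss at most $V$ and cost at most $B$. It suffices to show that the test succeeds whenever some feasible $y$ satisfies

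$$
B\ge\alpha(s+1)\frac{1+\epsilon}{1-\epsilon}\,G,\qquad G=g(y). \tag{13}
$$

We use the inequality of Birnbaum, Esary and Marshall [2] (see also [1]). It states that the reliability function of any monotone system satisfies $h(r_1^\beta,\dots,r_n^\beta)\ge h(r)^\beta$ for $0<\beta\le1$. Applied to the dual system with $\beta=1/s$, it gives

$$
1-H(sy)\le(1-H(y))^s\le\delta^s.
$$

Thus $-\ln H(sy)\le\eta$, where $\eta=2\delta^s$.

Fix the components with $y_j=0$ to fail, and define $c_j$ as in (7), so that $c^Ty=G$. Choose $m_j>0$ with

$$
\frac{e^{-m_j}}{m_j}=\frac{\eta c_j}{\epsilon sG}.
$$

Lemma 3, applied to the design $sy$, gives a fractional cover $z$ with

$$
\sum_je^{-m_j}z_j\le\eta(1+1/\epsilon),\qquad\text{and hence}\qquad\sum_jc_jm_jz_j\le(1+\epsilon)sG.
$$

We may truncate $z$ at $1$. By Lemma 1, extending it by zeros gives a fractional cover of the whole system.

Next, $\min\{2,\varphi(t)/V\}\le2e^{-t}/\delta$ for all $t>0$. This is clear if $e^{-t}\ge\delta$. Otherwise it follows from the convexity of $q\mapsto-\ln(1-q)$ on $[0,\delta]$. Taking $t=m_j$ in Step 1 and using (7), we get

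$$
w_j\le\frac{2e^{-m_j}}\delta+\frac{g_j(y_j)+c_jm_j}B.
$$

Since $\delta^{s-1}=\epsilon^2/(8\alpha)$,

$$
w(P)\le\alpha w^Tz\le4\alpha\delta^{s-1}\Big(1+\frac1\epsilon\Big)+\frac{\alpha\big(1+(1+\epsilon)s\big)G}B\le\epsilon+(1-\epsilon)=1.
$$

For linear costs, the term $g_j(y_j)$ is absent, so $s$ can replace $s+1$ in (13). ∎

Taking $\epsilon=1/2$ gives $R=O(\alpha\ln2\alpha)$ for all $\rho\ge1/2$. Taking $\epsilon=1/\ln(1/\delta)$ for small $\delta$ gives $R\to2\alpha$ as $\rho\to1$, and $R\to\alpha$ for linear costs. None of these bounds involves $n$.

**COROLLARY 2.** *Let the components be the edges of an undirected network, which works when prescribed pairs of nodes are all connected. This includes $K$-terminal and all-terminal networks. For $\rho\ge1/2$, the integer redundancy problem with arbitrary unit prices and unit reliabilities has a polynomial-time constant-factor approximation. The ratio tends to $4$ as $\rho\to1$, uniformly over all instances. Arithmetic operations, rounding, logarithms and exponentials are counted at unit cost.*

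*Proof.* The Steiner forest algorithm of Goemans and Williamson [9] returns a forest whose weight is at most twice the value of the cut relaxation. It therefore serves as $\mathcal A$ with $\alpha=2$. Step 1 is solved by Remark 2. Take $B_0=\min_jd_j$. Since $g^*\le\sum_jd_j\lceil\ln(n/\delta)/\lambda_j\rceil$, the number of iterations is polynomial in the input size. ∎

For instance, $\delta=10^{-6}$ and $\epsilon=0.05$ give a ratio below $6.2$ on every such network.

## 5. Illustrative Examples

The first example shows that the integrality gap can govern the price of series designs at a fixed target, and not only as $\rho\to1$.

**EXAMPLE 1.** Take the all-terminal system on the complete graph with $N$ nodes, with costs $g_j(t)=t$ and any fixed $\rho$. Here $\kappa\le2$ by [9].

Put $y_j=(\ln N+b)/N$ on every edge. By the theorem of Erdős and Rényi [7], $H(y)\to\exp(-e^{-b})$. For a large constant $b$, this design is eventually feasible, and it costs $(\frac12+o(1))N\ln N$.

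A feasible series design is a spanning tree with $\sum_je^{-\mu_j}\le\ln(1/\rho)$. By the arithmetic–geometric mean inequality, it costs at least $(1-o(1))N\ln N$. Series designs thus lose a factor of at least $2-o(1)$.

The second example shows that some additive term in Theorem 1(i) is necessary, even for linear costs.

**EXAMPLE 2.** Take six components in two groups $C_1,C_2$ of three. The system works if at least three components work, including one from each group. The minimal cuts are $C_1$, $C_2$, and the nine sets containing two components from each group.

We first show that $\kappa=3/2$. The paths are the bases of the rank-three matroid formed by two disjoint three-point lines. With $A_t=\{j\mid w_j>t\}$, the greedy algorithm and the definition of $\tau^*$ give

$$
\tau(w)=\int_0^\infty\tau(\mathbf 1_{A_t})\,dt,\qquad
\tau^*(w)\ge\int_0^\infty\tau^*(\mathbf 1_{A_t})\,dt.
$$

It is therefore enough to check the weights $\mathbf 1_A$.

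- If $A=J$, then $\tau=3$. The disjoint cuts $C_1,C_2$ and the cover $z_j=1/3$ show that $\tau^*=2$.
- If $A$ omits one component, say from $C_1$, then $\tau=2$. Four minimal cuts lie in $A$, and each component of $A$ belongs to three of them. Hence $\tau^*\ge4/3$.
- If $A$ omits at least two components, then $\tau\le1$. When $\tau=1$, the set $A$ is a cut, so $\tau^*\ge1$.

Now take $g_j(t)=t$ and $y_j=4$ for all $j$. This design costs $24$ and fails with probability at most $2e^{-12}+9e^{-16}<2.165\,e^{-12}$. For $\rho=1-2.165\,e^{-12}$, a feasible series design has three components and satisfies $\sum_je^{-\mu_j}<2.17\,e^{-12}$. Its cost is at least

$$
36+3\ln(3/2.17)>36.9>24\kappa.
$$

## 6. Conclusions

For independent components, unrestricted parallel redundancy and one separable cost, a single deterministic parameter controls how much can be gained by investing in more than one path. The worst ratio between the best series design and the global optimum lies between $\kappa$ and $\kappa+9\ln\kappa+81$ for every coherent system. For targets of at least $1/2$, LP-based covering algorithms carry over to reliability design with no dependence on the number of components.

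We have not optimized the constants. Example 2 shows that the additive term cannot be removed entirely, but we do not know whether it must grow with $\kappa$. Limits on the redundancy of a position, and lower bounds on its reliability, fall outside our results. For these, exact methods such as those of [17, 18] remain applicable.
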